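# Minimax Regret Reduces to Robust Planning in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust planning in an Uncertain Markov Decision Process (UMDP) with independent uncertainties guards against an adversary who sets the parameters anew at every step. Minimax regret is less conservative, but it violates the usual principle of optimality. We show that, against this adversary, it nevertheless reduces to robust planning. Suppose that the next state reveals which transition row was used, as in turn-based stochastic games. Then one robust solve, followed by work polynomial in the input size and $1/\varepsilon$, yields a policy whose regret is within a factor $1+\varepsilon$ of the best randomised, history-dependent policy. The reduction remains polynomial when episodes are exponentially long. For arbitrary independent uncertainties, one robust solve yields a deterministic policy with one bit of memory that is within a factor 10. We also give an approximation scheme for that case which is polynomial in the horizon. Exact computation is #P-hard.

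## Introduction

A plan computed on an estimated Markov Decision Process (MDP) can fail when the estimate is wrong. A UMDP specifies a set of possible parameters instead. When the uncertainties are independent, robust dynamic programming finds the policy with the best worst-case cost (Iyengar 2005; Nilim and El Ghaoui 2005).

Consider a vehicle crossing a strait under an uncertain current. The robust policy accepts a long detour whenever this improves the worst case, however slightly. *Minimax regret* instead compares a policy with the best one for the conditions that actually occur, and minimises the largest shortfall.

Rigter, Lacerda and Hawes (2021) set out to make this objective as tractable as robust planning. They let an adversary choose the parameters at each step, and solved a robust problem whose costs are action gaps. Their corrigendum withdraws the claim that this is exact, and points to hardness results for a single fixed model. We show below that the method can lose a factor proportional to the horizon.

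We return to their question of whether regret can be reduced to robust planning. We study the per-step adversary in the form used by Iyengar (2005), whose choices may depend on the history. This is the appropriate model when conditions drift, or when the state is an abstraction that omits relevant variables. Its regret also bounds the regret in every fixed model. We do not claim to solve the fixed-model problem.

Discretising the problem at every step is not enough, because rounding errors accumulate over episodes that can be exponentially long. The regret can also be exponentially smaller than the values being rounded. We overcome both obstacles. Our contributions are:

- An exact Bellman equation for the maximum regret of randomised, history-dependent policies.
- A reduction from $(1+\varepsilon)$-approximate minimax regret to one robust solve, for UMDPs that reveal the transition row used. It is polynomial in the input size and $1/\varepsilon$ alone (Theorem 1).
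- For all independent uncertainties, a horizon-free 10-approximation and an approximation scheme polynomial in the horizon (Theorems 2 and 3).

## Related Work

Minimax regret over a fixed unknown model was studied for uncertain costs by Xu and Mannor (2009), and for uncertain transitions by Ahmed et al. (2013) and Lutz et al. (2026). Petrik, Chow and Ghavamzadeh (2016) prove hardness for regret against a baseline policy. Engelen et al. (2026) show that optimising over memoryless policies is NP-hard and coNP-hard under independent uncertainties.

Closest to our setting is regret in games on graphs (Filiot, Le Gall and Raskin 2010). For pure strategies in deterministic discounted games, Hunter, Pérez and Raskin (2016) show that it is optimal to play optimistically and then pessimistically. Cadilhac, Pérez and van den Bogaard (2019) give a polynomial-space algorithm for that problem. We borrow the optimistic-then-pessimistic idea, although such strategies cease to be optimal when randomisation is allowed. Polatov and Sabag (2026) give a dynamic program for regret against a prescribed lookahead controller. None of these works gives a polynomial-time relative approximation for stochastic, uncertain dynamics.

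We use several established tools:

- realisation weights (von Stengel 1996);
- cost shaping (Ng, Harada and Russell 1999);
- self-generating sets of promises (Abreu, Pearce and Stacchetti 1990);
- set-valued backups for stochastic games (Chen et al. 2013);
- polygons with fixed normals (Judd, Yeltekin and Conklin 2003);
- geometric grids for Pareto sets (Papadimitriou and Yannakakis 2000).

The new ingredient is a way to incur rounding error only polynomially many times along a play, however long it lasts.

## Preliminaries

**Definition 1.** A Stochastic Shortest Path UMDP with independent uncertainties has finite sets of states $S$ and actions $A$, an initial state $s_0$, and absorbing, cost-free goal states. Each action $a$ available at a non-goal state $s$ has a set $\Xi(s,a)$ of pairs $(c,p)$. Here $c\ge0$ is an expected cost and the *row* $p$ is a distribution on $S$. Each set is a finite list, or a polytope given by inequalities. All data are rational and written in binary.

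A *history* $h$ is a possible sequence of states and actions ending in a state. A *policy* $\pi$ maps histories to distributions over actions. An *adversary* $\sigma$ maps each history and action to a member of the corresponding set $\Xi(s,a)$. Let $V(\pi,\sigma)$ be the expected total cost, and let $V^*(\sigma)=\inf_{\pi'}V(\pi',\sigma)$.

**Definition 2.** The worst-case cost and maximum regret of $\pi$ are
$$W(\pi)=\sup_\sigma V(\pi,\sigma),\qquad reg(\pi)=\sup_\sigma\,[V(\pi,\sigma)-V^*(\sigma)].$$

**Problem 1.** Find a policy whose maximum regret from $s_0$ is close to $R=\inf_\pi reg(\pi)$.

We make the usual assumptions: some stationary policy reaches a goal almost surely against every adversary, and $V(\pi,\sigma)=\infty$ whenever a goal is not reached almost surely. Both hold from every state. The *robust value* $U(s)=\inf_\pi W(\pi)$ is then attained by a stationary deterministic policy $\pi_{rob}$ (Patek and Bertsekas 1999). It solves a linear system, so it has polynomial bit length. A *robust solve* returns $U$ and $\pi_{rob}$.

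**Definition 3.** A UMDP is *revealing* if every $\Xi(s,a)$ is a finite list in which any two rows are equal or have disjoint supports.

This covers turn-based stochastic games and finite sets of uncertain costs with known transitions. It also covers arbitrary finite lists when the agent is told the row after each step, since the row can be recorded in the state.

**Normalisation.** Let $L(s)$ be the optimal cost when the agent chooses the parameters as well as the actions. This is an ordinary shortest path MDP, so $L$ satisfies Bellman's equation and can be found by linear programming (Bertsekas and Tsitsiklis 1991). Replace each cost $c$ by $c+p\cdot L-L(s)\ge0$. This lowers all values from $s$ by $L(s)$ and leaves regret unchanged. All costs and values below are normalised in this way.

Every non-goal state now has an *optimistic action* $a^*$ with a parameter of cost zero. Let $\ell(s)$ be the minimum of $U(s)$ and all possible costs of the other actions at $s$. Call $s$ *trivial* if $U(s)=0$. If every state is trivial, then $\pi_{rob}$ has zero regret. Otherwise, let $U_{\min}$ and $U_{\max}$ be the least and greatest positive values of $U$, and let $c_{\max}$ be the largest cost.

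**Masses.** The *mass* $\lambda_h$ of a history is the product of the probabilities that $\pi$ gives to its actions. Write $\lambda_{ha}=\lambda_h\pi(a\mid h)$, and let $\pi_h$ be the continuation of $\pi$ after $h$. Values are linear in the masses, and mixing policies averages their masses. If the masses of $\pi'$ are at most $C$ times those of $\pi$, then $\pi$ is a mixture giving weight $1/C$ to $\pi'$. Regret is nonnegative against every adversary, so in that case
$$reg(\pi')\le C\,reg(\pi).\tag{1}$$

## Regret Bellman Equation

We call the policy $\pi'$ in the definition of $V^*$ the *comparator*. Once the agent and comparator take different actions, the adversary can treat them separately. Two quantities therefore matter at each history:
$$w_h=\lambda_hW(\pi_h),\qquad \rho_h=\sup_\sigma\,[\lambda_hV(\pi_h,\sigma)-V^*(\sigma)].$$
The first applies if the comparator has left this branch, and the second if it has not. Both vanish when $\lambda_h=0$. At the initial history they equal $W(\pi)$ and $reg(\pi)$.

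**Definition 4.** A *promise* is a triple $(\lambda,w,r)$ with $\lambda\in[0,1]$ and $w,r\ge0$. A *backup* at $s$ takes a fallback mass $f\ge0$, masses $\lambda_a$ with $f+\sum_a\lambda_a\le1$, and an input promise $(\lambda_a,w_{as'},r_{as'})$ for each action $a$ and successor $s'$. It computes
$$w^a=\max_{(c,p)\in\Xi(s,a)}\Big[\lambda_ac+\sum_{s'}p(s')w_{as'}\Big],\qquad r^a=\max_{(c,p)\in\Xi(s,a)}\Big[(\lambda_a-1)c+\sum_{s'}p(s')r_{as'}\Big]\tag{2}$$
and returns
$$\lambda=f+\sum_a\lambda_a,\qquad w=fU(s)+\sum_aw^a,\qquad r=fU(s)+\max_b\Big[r^b+\sum_{a\ne b}w^a\Big].\tag{3}$$

The fallback mass represents switching permanently to $\pi_{rob}$. A backup is convex in its data and monotone in the inputs $w_{as'},r_{as'}$. To *weaken* a promise is to increase $w$ or $r$, possibly by zero.

Give each state a finite list of promises. The lists are *closed* if every promise at a non-goal state weakens a backup whose inputs are convex combinations of promises listed at the successors.

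**Proposition 1 (Regret Bellman Equation).**

(a) If $W(\pi)<\infty$, then at each non-goal history $(\lambda_h,w_h,\rho_h)$ is the backup, with $f=0$, of the promises $(\lambda_{ha},w_{has'},\rho_{has'})$. Write $w_{ha},\rho_{ha}$ for the quantities in (2). If $h$ ends in $s$, then
$$w_{ha}\ge\lambda_{ha}U(s),\qquad 0\le\rho_h\le w_h,\qquad \rho_{ha^*}\ge0,\qquad \rho_h\ge w_{ha^*}-\ell(s).\tag{4}$$

(b) For each promise in closed lists, there is a policy with $\lambda W(\pi)\le w$ and $\lambda V(\pi,\sigma)-V^*(\sigma)\le r$ for all $\sigma$. Its memory states are the listed promises and one fallback state. It can be computed from rational lists by linear programming.

*Proof sketch:* Different actions lead to disjoint sets of histories, on which the adversary optimises independently. For (b), the policy remembers its current promise. Complete proofs are in the appendices. ∎

## Minimax Regret Optimisation

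We first convert an error relative to worst-case cost into an error relative to regret. We then treat revealing and general UMDPs in turn. Throughout, $0<\varepsilon\le1$ and $\mathbf 1=(1,1)$.

**Proposition 2.** Let $0<\mu<1$ and $reg(\pi)<\infty$. There are a policy $\bar\pi$ and a stopping time $\tau$, possibly infinite, such that:

- $\bar\pi$ plays $a^*$ before $\tau$;
- $reg(\bar\pi)\le reg(\pi)/(1-\mu)$;
- against every adversary, the expected cost of $\bar\pi$ from $\tau$ onwards is at most $reg(\pi)/(\mu(1-\mu))$.

*Proof sketch:* Stop when a fraction $\mu$ of the mass has abandoned $a^*$. If much cost remained, either the departed mass or the remaining mass would have large regret. ∎

Call a history of $\bar\pi$ that ends at or before $\tau$ a *prefix*. Prefixes have mass 1. For a prefix $h$, let $E_h$ be the supremum over adversaries of the expected cost from $\tau$ onwards, given $h$. Then
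$$E_h=w_h\ \text{ at }\tau,\qquad E_h=\max_{(c,p)\in\Xi(s,a^*)}\sum_{s'}p(s')E_{ha^*s'}\ \text{ before }\tau.\tag{5}$$

### Horizon-Free Solution for Revealing Uncertainties

**Theorem 1.** Given a revealing UMDP and the output of one robust solve, Algorithm 1 returns a finite-memory policy $\pi$ and a number $r$ with
$$R\le reg(\pi)\le r\le(1+\varepsilon)R.$$
Its running time is polynomial in the bit length of the UMDP and $1/\varepsilon$.

**Mass Levels.** We organise the computation by mass instead of time. Set
$$\gamma=\frac1{\lceil64/\varepsilon^2\rceil},\quad \Gamma=\Big\lceil\log_2\frac{U_{\max}}{\gamma U_{\min}}\Big\rceil,\quad \delta=\frac{\gamma^2}{6\Gamma},\quad K=\frac\Gamma\delta,\quad q=1-\delta,\quad m_k=q^k.$$
A *region* is a nonempty, closed, convex, upward-closed subset of $\mathbb R_+^2$. For $k=K,\dots,0$, we compute regions $P_k(s)$ of pairs $(w,r)$ that can be promised with mass $m_k$. At trivial states, every region is $\mathbb R_+^2$. At level $K$, we use the fallback: $P_K(s)=m_KU(s)\mathbf 1+\mathbb R_+^2$.

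Fix $k<K$ and a nontrivial state $s$. Take the upward closure of each of the following sets.

- $\mathrm{Act}(m,X)$ consists of the pairs $(w^{a^*},r^{a^*})$ in (2) with mass $m$ and inputs from the regions $X(s')$.
- $\mathrm{Cap}(Y)$ consists of the pairs $(w,\max\{r,w-\ell(s)\})$ with $(w,r)\in Y$. This accounts for a comparator that does not play $a^*$.
- $Z$ consists of the pairs returned by backups of mass $m_k$ whose inputs are convex combinations of $(0,0,0)$ and promises from levels $j>k$.
- $Z'=\delta m_kU(s)\mathbf 1+\mathrm{Act}(m_{k+1},P_{k+1})$. This sends a fraction $\delta$ of the mass to the fallback.

The *exit regions* $Z$ and $Z'$ depend only on levels already computed. The only way to stay at level $k$ is to play $a^*$.

**Polygons.** Set
$$\kappa=\frac\gamma{2K},\quad \beta=1+\frac\kappa6,\quad \theta=\frac{\kappa m_KU_{\min}}8,\quad \Lambda=(18|A|)^K\max\{c_{\max},U_{\max}\},$$
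and let $N$ be the least positive integer with $\beta^{-N}\Lambda\le\theta$. Let $D$ consist of $0$, $1$ and all $t$ with $t/(1-t)=\beta^i$ for an integer $|i|\le N$. A *sector* is an interval between consecutive points of $D$.

For $y=(w,r)$, write $\langle t,y\rangle=(1-t)w+tr$. A region $Y$ is determined by the concave function $g_Y(t)=\inf_{y\in Y}\langle t,y\rangle$. We call $Y$ a *polygon* if $g_Y$ is linear on every sector. For a set $F\subseteq\mathbb R^2_+$, let $[F]$ be the smallest polygon containing it. Its function interpolates $g_F$ on $D$.

Taking $[\cdot]$ enlarges a set, which could create promises that cannot be kept. We compensate by shrinking the exit regions. For each $t\in D$, choose a minimal point $y_t$ of $Z$ that minimises $\langle t,\cdot\rangle$, and round $\beta^2y_t+3\theta\mathbf 1$ up to multiples of $\theta$. Let $Z_+$ be the region generated by these points, and define $Z'_+$ likewise. The operator for level $k$ is
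$$\Phi(X)(s)=\Big[\,Z_+\cup\mathrm{Cap}\big(\big[\,Z'_+\cup\mathrm{Act}(m_k,X)\,\big]\big)\Big].\tag{6}$$

> **Algorithm 1: Minimax Regret from One Robust Solve**
> 1. Obtain $U$ and $\pi_{rob}$, normalise, and initialise $P_K$.
> 2. For $k=K-1,\dots,0$, compute $Z_+$ and $Z'_+$ at each nontrivial state. Let $P_k$ be the largest family of polygons fixed by $\Phi$.
> 3. Return the least $r$ in $P_0(s_0)$ and the policy given by Proposition 1(b).

**Proposition 3.** At every level:

(a) the largest fixed point $P_k$ exists and is computed in polynomial time;

(b) any family of subsets $F$ of $\mathbb R^2_+$ with $F\subseteq\Phi([F\cup P_k])$ satisfies $F\subseteq P_k$;

(c) the vertices at levels $k,\dots,K$, together with $(0,0,0)$, form closed lists;

(d) if $y=(w,r)\in Z$ and $r\le w$, then $y+\kappa w\mathbf 1\in[Z_+]$, and likewise for $Z'$.

*Proof sketch:* In a revealing UMDP, $\mathrm{Act}$ and $\mathrm{Cap}$ map polygons to polygons exactly. Error arises only on leaving a level. ∎

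**Proposition 4.** For every state $s$ and every policy $\pi$ from $s$ with $W(\pi)<\infty$,
$$\big(W(\pi),reg(\pi)\big)+4\gamma W(\pi)\mathbf 1\in P_0(s).$$

*Proof sketch:* Round the masses of $\pi$ to the grid without bias. The total variance is controlled by the number of levels, whatever the number of steps. ∎

*Proof of Theorem 1.* Propositions 1(b) and 3 give the running time and $reg(\pi)\le r$. To bound $r$, take any policy $\pi_0$ of finite regret and apply Proposition 2 with $\mu=\varepsilon/4$. For each prefix $h$ of $\bar\pi$, put
$$y(h)=(w_h,\rho_h)+4\gamma E_h\mathbf 1.$$
At $\tau$, this point lies in $P_0$ by Proposition 4 and (5). Before $\tau$, equations (2)–(5) show that it weakens the result of applying $\mathrm{Act}$ and $\mathrm{Cap}$ to the points $y(ha^*s')$. Proposition 3(b) therefore places all these points in $P_0$. At the initial history this gives
$$r\le\frac{1+4\gamma/\mu}{1-\mu}\,reg(\pi_0)\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,reg(\pi_0)\le(1+\varepsilon)\,reg(\pi_0).$$
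Take the infimum over $\pi_0$. ∎

### Solutions for General Independent Uncertainties

When rows overlap, $\mathrm{Act}$ no longer preserves polygons. A constant factor is still available from a scalar equation. Let $J$ be the least nonnegative function, zero at goals, that satisfies
$$J(s)\ge\min\Big\{2U(s),\ \max_{(c,p)\in\Xi(s,a^*)}[c+p\cdot J]\Big\}.\tag{7}$$

**Theorem 2.** Given one robust solve, $J$ is computable in polynomial time. The policy that plays $a^*$ until it first reaches a state with $J(s)=2U(s)$, and then follows $\pi_{rob}$, has maximum regret at most $10R$.

**Theorem 3.** Suppose that the expected number of steps is at most $H$ for every state, policy and adversary. Given one robust solve and $\eta>0$, a policy with maximum regret at most $(1+\varepsilon)R+\eta$ is computable in time polynomial in the bit length of the UMDP, $H$, $1/\varepsilon$ and $\log(1/\eta)$.

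Both theorems apply to interval MDPs.

### Discussion

**The Robust Solve.** This step takes polynomial time for acyclic models and for known transitions. It also does so for turn-based games with a fixed discount factor (Hansen, Miltersen and Zwick 2013). In these cases Theorem 1 is an unconditional fully polynomial-time approximation scheme.

Conversely, every approximation scheme for $R$ approximates the robust value. Prepend a state with $n$ cost-free actions leading to $s_0$. Choosing the least likely action as $b$ in (3) gives $R\ge(1-1/n)U(s_0)$, while $\pi_{rob}$ gives $R\le U(s_0)$. A fully polynomial scheme without the robust solve would therefore approximate the values of simple stochastic games (Condon 1992).

**Complexity.** The dependence on $1/\varepsilon$ cannot be made polylogarithmic unless $\mathrm{FP}=\#\mathrm P$.

**Proposition 5.** Computing $R$ to relative error $\varepsilon$, with $\varepsilon$ written in binary, is #P-hard. This holds for acyclic UMDPs with known transitions and two uncertain costs.

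**Comparison with Action Gaps.** Let $H\ge2$. Offer a choice between finishing at cost $H-1$ and entering a chain of $H$ states for free. Each chain state has a free move onwards and an exit whose cost is $0$ or $H^2$. The end of the chain costs 1.

Each non-goal state has a unique history, so the fixed-model and per-step problems coincide. Always moving onwards has regret 1. The one-step deterministic algorithm of Rigter et al. charges a gap of 1 at each chain state. It therefore finishes immediately, with regret $H-1$.

## Conclusion

Against a history-dependent adversary, minimax regret reduces to one robust solve. The loss is a factor $1+\varepsilon$ for revealing UMDPs and a constant factor for all independent uncertainties. The polynomials in Theorems 1 and 3 have large degree, and we report no experiments. The policy of Theorem 2 is the natural candidate for practical use. Whether Theorem 1 extends to overlapping rows remains open.

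# Appendices

## A. Proof of Proposition 1

**(a)** Write $\rho_h$ as the supremum of $\lambda_hV(\pi_h,\sigma)-V(\pi',\sigma)$ over adversaries and deterministic comparators. Fix the comparator's first action $b$ and the adversary's first choices $(c_a,p_a)$.

An action $a\ne b$ contributes $\lambda_{ha}c_a$ plus the $p_a$-average of the agent's weighted continuation costs. Action $b$ contributes $(\lambda_{hb}-1)c_b$ plus the $p_b$-average of the differences between the agent's weighted continuation cost and the comparator's.

The continuations after different pairs $(a,s')$ involve disjoint sets of histories, so they can be maximised separately. Their suprema are $w_{has'}$ for $a\ne b$, and $\rho_{hbs'}$ for $b$. Maximising over the first choices and over $b$ gives (2) and (3). The argument for $w_h$ is the same without a comparator.

The first inequality in (4) follows from the definition of $U$. The second holds because $V^*\ge0$, with equality for the adversary that makes $a^*$ free everywhere. By (2), $\rho_{hb}\ge-c$ for every possible cost $c$ of $b$. This gives the third inequality, and with (3) it gives $\rho_h\ge w_{ha^*}-c$ when $b\ne a^*$. Finally, $V^*\le U(s)$ gives $\rho_h\ge w_h-U(s)$, which completes the fourth.

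**(b)** At a promise of mass $\lambda>0$, switch to $\pi_{rob}$ with probability $f/\lambda$ and play $a$ with probability $\lambda_a/\lambda$. Suppose that $s'$ is reached and the input there is $\sum_j\omega_j(\lambda_j,w_j,r_j)$. Move to promise $j$ with probability $\omega_j\lambda_j/\lambda_a$. Each backup can be found by a linear program, using linear optimisation over $\Xi(s,a)$ as a separation oracle if necessary.

Let $V_n$ be the expected cost of the first $n$ steps, where a fallback is charged $U(s)$ at once and nothing afterwards. We claim that
$$\lambda V_n\le w,\qquad \lambda V_n-V(\pi',\sigma)\le r$$
for all listed promises, adversaries and deterministic comparators. This is immediate if $n=0$, if $\lambda=0$, or at a goal. Averaging the claim with weights $\omega_j$ proves it for the inputs of a backup. The expansion in (a) then proves it for $n+1$. The true cost is at most $\lim_nV_n$. ∎

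## B. Proof of Proposition 2

Call a history *optimistic* if all its actions are optimistic. Let $\tau$ be the time of the first optimistic non-goal history $h$ with $\lambda_{ha^*}\le1-\mu$.

We can implement $\pi$ by drawing a private $\omega$ uniformly from $[0,1)$. At an optimistic history, play $a^*$ if $\omega<\lambda_{ha^*}$. Otherwise choose among the other actions in proportion to $\pi$, and follow $\pi$ thereafter. This reproduces the masses of $\pi$.

Let $\bar\pi$ and $\tilde\pi$ be this policy conditioned on $\omega<1-\mu$ and on $\omega\ge1-\mu$, respectively. By (1),
$$reg(\bar\pi)\le\frac{reg(\pi)}{1-\mu},\qquad reg(\tilde\pi)\le\frac{reg(\pi)}\mu.$$
The policy $\bar\pi$ plays $a^*$ before $\tau$. The policy $\tilde\pi$ never plays $a^*$ at a history where $\tau$ occurs.

Fix $\sigma$. Let $C$ and $C'$ be the expected costs of $\bar\pi$ before $\tau$ and from $\tau$ onwards. Both are finite. Obtain $\sigma'$ from $\sigma$ by making $a^*$ free at the histories where $\tau$ occurs, and at all their optimistic extensions.

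Always playing $a^*$ shows that $V^*(\sigma')\le C$. The change does not affect $\tilde\pi$, so
$$V(\tilde\pi,\sigma')=V(\tilde\pi,\sigma)\ge V^*(\sigma)\ge C+C'-reg(\bar\pi).$$
Hence $C'\le reg(\tilde\pi)+reg(\bar\pi)\le reg(\pi)/(\mu(1-\mu))$. ∎

## C. Proof of Proposition 3

Call a region *$M$-bounded* if its minimal points lie in $[0,M]^2$. If $t,t'$ lie in the same sector and $y\in[0,\Lambda]^2$, then
$$\langle t,y\rangle\le\beta\langle t',y\rangle+\theta.\tag{8}$$
In the two end sectors, this holds because $|t-t'|\le\beta^{-N}$. In the others, both $t$ and $1-t$ vary by a factor of at most $\beta$. Consequently $g_Y(t)\le\beta g_Y(t')+\theta$ for every $\Lambda$-bounded region $Y$. By construction, we also have
$$\beta^2g_Z(t)+3\theta\le g_{Z_+}(t)\le\beta^2g_Z(t)+4\theta\qquad(t\in D).\tag{9}$$

**Lemma 1.** If $Y$ is a polygon and $Y,Z,Z_+$ are $\Lambda$-bounded, then $[Y\cup Z_+]\subseteq\mathrm{conv}(Y\cup Z)$.

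*Proof.* The function of $[Y\cup Z_+]$ interpolates $n=\min\{g_Y,g_{Z_+}\}$. We must show that it is at least $\min\{g_Y,g_Z\}$ at every $t$.

If $n=g_Y$ at both ends of the sector containing $t$, the interpolant equals $g_Y(t)$. Otherwise $n(t')=g_{Z_+}(t')$ at one end $t'$. By (8) and (9), the values of $n$ at both ends are then at least
$$\frac{n(t')-\theta}\beta\ge\beta g_Z(t')+\theta\ge g_Z(t).\qquad∎$$

**Lemma 2.** Consider constraints on a vector $v\ge0$ of two kinds:

1. $v_i\ge\psi(v)$, where $\psi$ is affine and its linear coefficients are nonnegative with sum at most 1;
2. $v_i\ge\min\{v_j,z\}$, where $z$ is a constant.

Suppose that the system is feasible when every constraint of the second kind is replaced by $v_i\ge z$. Then it has a least solution, computable in polynomial time.

*Proof.* The right-hand sides are monotone, so the pointwise infimum $u$ of all solutions is a solution. For a system of the first kind only, the least solution minimises $\sum_iv_i$ and is found by linear programming.

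Start with all the replacements $v_i\ge z$ and compute the least solution $v$. Whenever such a constraint has $v_j\le z$, switch it permanently to $v_i\ge v_j$ and recompute. The previous solution remains feasible, so $v$ never increases. Each constraint is switched at most once.

At termination $v$ solves the original system, so $u\le v$. Suppose that $\Delta=\max_i(v_i-u_i)>0$. For a switched constraint, $u_j\le v_j\le z$, so $u_i\ge u_j$. For an unswitched one, $v_j>z$, so $u_i\ge\min\{u_j,z\}>z-\Delta$. Adding some $0<\Delta'<\Delta$ to every coordinate of $u$ therefore solves the final linear system. This contradicts the minimality of $v$. ∎

We now prove the proposition by downward induction on $k$.

**Polygons are preserved.** For a row $p$ of $a^*$, let $c_p^+$ and $c_p^-$ be its greatest and least costs. Distinct rows use disjoint inputs, so
$$\mathrm{Act}(m,X)=\bigcap_p\Big(\big(mc_p^+,(m-1)c_p^-\big)+\sum_{s'}p(s')X(s')\Big).$$
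Planar Minkowski sums, translations and intersections introduce no new edge directions. The row with $c_p^-=0$ keeps the result in $\mathbb R_+^2$. Thus $\mathrm{Act}$ preserves polygons.

For a polygon $Y$, the minimax theorem gives
$$r_0:=\min_{(w,r)\in Y}\max\{r,w-\ell\}=\max_{t\in D}\,\big(g_Y(t)-(1-t)\ell\big).$$
The point $(r_0+\ell,r_0)$ lies in $\mathrm{Cap}(Y)$. Any $(w,r)\in Y$ with $r\ge r_0$ either has $w-\ell\le r$ or weakens that point. Hence $\mathrm{Cap}(Y)=Y\cap\{r\ge r_0\}$, which is a polygon.

**The fixed point.** Introduce four polygons at each nontrivial state, subject to
$$X^1\subseteq\mathrm{Act}(m_k,X^4),\quad X^2\subseteq[Z'_+\cup X^1],\quad X^3\subseteq\mathrm{Cap}(X^2),\quad X^4\subseteq[Z_+\cup X^3].\tag{10}$$
Take the values of their functions on $D$ as variables. Concavity and the first and third inclusions are constraints of the first kind in Lemma 2. The other two inclusions are of the second kind. The feasibility hypothesis holds with $X^2=[Z'_+]$ and $X^4=[Z_+]$.

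Lemma 2 yields the largest solution of (10). By monotonicity, its inclusions are equalities. So $P_k=X^4$ is a fixed point of $\Phi$ and contains every polygon family $X$ with $X\subseteq\Phi(X)$. Taking $X=[F\cup P_k]$ proves (b).

**Sizes.** Suppose that levels $j>k$ are $M_0$-bounded, with $M_0\ge\max\{c_{\max},U_{\max}\}$. By (2) and (3), $Z$ and $Z'$ are $3|A|M_0$-bounded. So $Z_+$ and $Z'_+$ are $M$-bounded, where $M=6|A|M_0$. We bound the two extreme vertices of each $X^i$.

Since $(M,M)\in X^2$, the lowest vertex of $X^3$ has $w\le r_0+\ell\le2M$. The same bound follows for $X^4$, and the bound $3M$ follows for $X^1$ and $X^2$.

Let $w_i=g_{X^i}(0)$, which is at most $2M$. The quadrants with corners $(w_i,w_i+M)$ also satisfy (10). By maximality, the leftmost vertex of each $X^i$ has $r\le3M$.

Thus every $X^i$ is $18|A|M_0$-bounded, and all regions at all levels are $\Lambda$-bounded. The quantities $K$, $N$ and $\log(\Lambda/\theta)$ are polynomial. The points $y_t$ are found by linear programming. Rounding to multiples of $\theta$ prevents bit lengths from growing between levels. This proves (a).

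**Closedness.** Applying Lemma 1 twice gives
$$P_k(s)\subseteq\mathrm{conv}\Big(Z\cup\mathrm{Cap}\big(\mathrm{conv}(Z'\cup\mathrm{Act}(m_k,P_k))\big)\Big).$$
By convexity, a point of the inner hull weakens $fU(s)\mathbf 1+(w^{a^*},r^{a^*})$ for a backup of mass $m_k$ that uses only $a^*$ and the fallback. In that backup, the term of (3) for each $b\ne a^*$ is at most $w-\ell(s)$. So after $\mathrm{Cap}$ the point weakens the full backup. Convexity handles the outer hull. Promises at level $K$, at trivial states, or of zero mass weaken a pure fallback. This proves (c).

**Exits.** By Proposition 1(b), every point of $Z$ or $Z'$ has $w\ge m_kU(s)\ge m_KU_{\min}$. Also $\beta^2\le1+\kappa/2$. If $r\le w$, it follows that $y+\kappa w\mathbf 1\ge\beta^2y+4\theta\mathbf 1$. Now (9) gives (d). ∎

## D. Proof of Proposition 4

Define
$$\nu=m_KU_{\max},\qquad \alpha_k=(1+\kappa)^{K-k},\qquad B=\frac{q^2}{1-2\delta},\qquad \chi_k(x)=\gamma+\frac{B^{K-k}x^2-2x+1}\gamma.$$
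Our parameters give $\nu\le\gamma U_{\min}$, $\alpha_0\le1+\gamma$, $1+\delta^2\le B\le1+2\delta^2$ and $B^K\le1+\gamma^2$. Since $\delta\le\gamma/6$, for $x\ge0$ we have
$$\chi_k(x)\ge\gamma+\frac{(x-1)^2}\gamma\ge\frac\gamma2+\sqrt2\,|x-1|\ge|x-1|+\delta+2\delta x.\tag{11}$$

Say that $y=(y_w,y_r)$ is *$(u,\chi)$-close* to $(w,\rho)$ if
$$y_r\le y_w\le uw,\qquad y_r\le\rho+(u-1+\chi)w+\nu.$$
We use three rules.

1. Closeness survives increasing $u$ or $\chi$. An average of points close to the same pair is close with the averaged coefficients.
2. If $y$ is $(u,\chi)$-close, then $y+\kappa y_w\mathbf 1$ is $((1+\kappa)u,\chi)$-close.
3. Let $u\ge x$ and $\chi\ge|x-1|$. If the inputs for $a$ have mass $x\lambda_{ha}$ and are $(u,\chi)$-close to $(w_{has'},\rho_{has'})$, then (2) is $(u,\chi)$-close to $(w_{ha},\rho_{ha})$. If this holds for all actions, then (3) with $f=0$ is $(u,\chi)$-close to $(w_h,\rho_h)$.

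The first two are immediate. For the third, put $e=u-1+\chi\ge\max\{0,x-1\}$. Writing $w,\rho$ for the vectors of successor values,
$$(x\lambda_{ha}-1)c+p\cdot(\rho+ew)+\nu\le\rho_{ha}+e(\lambda_{ha}c+p\cdot w)+\nu\le\rho_{ha}+ew_{ha}+\nu.$$
The bound $w^a\le uw_{ha}$ follows from $u\ge x$. Substituting both bounds into (3), and using $u-1\le e$, gives the last claim. Both (2) and (3) preserve $y_r\le y_w$.

For a history with $\lambda_h>0$ and a level $k$, put $x=m_k/\lambda_h$. Let $y_k(h)$ be the coordinatewise largest point that is $(\alpha_kx,\chi_k(x))$-close to $(w_h,\rho_h)$. It is nonnegative by (11).

We prove that $y_k(h)\in P_k(s)$ for all $h$ ending in $s$, by downward induction on $k$. Trivial states need no argument. For any mass $m=x\lambda_h\le m_K$, the point $mU(s)\mathbf 1$ is $(x,|x-1|)$-close to $(w_h,\rho_h)$, because $mU(s)\le\nu$. This settles level $K$.

Let $k<K$, and let $F$ be the family of all points $y_k(h)$. Fix $h$, and write $u=\alpha_kx$ and $\chi=\chi_k(x)$. By Proposition 3(b), it suffices to find a point of $\Phi([F\cup P_k])(s)$ that is $(u,\chi)$-close to $(w_h,\rho_h)$.

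**Case 1: every action has probability at most $q$.** Give action $a$ the mass $m=x\lambda_{ha}\le m_{k+1}$. If $m\le m_K$, use the inputs $(m,mU(s'),mU(s'))$. These are convex combinations of $(0,0,0)$ and level-$K$ promises.

Otherwise, write $m$ as the mean of a random mass $m\zeta$ taking two adjacent grid values, both at levels $j>k$. Then
$$\mathbb E\zeta=1,\qquad \mathbb E\zeta^2\le1+\frac{\delta^2}{4q^2}\le B,$$
so $\mathbb E\chi_{k+1}(x\zeta)\le\chi$. Use the corresponding averages of the points $y_j(has')$ as inputs.

All inputs are $(\alpha_{k+1}x,\chi)$-close by Rule 1. By Rule 3, their backup is an $(\alpha_{k+1}x,\chi)$-close point of $Z$. Rule 2 and Proposition 3(d) give a $(u,\chi)$-close point of $[Z_+]$.

**Case 2: an action other than $a^*$ has probability above $q$.** Taking $b=a^*$ in (3) and using (4) gives $\rho_h\ge q\lambda_hU(s)$. The pure fallback lies in $Z$, so $(1+\kappa)m_kU(s)\mathbf 1\in[Z_+]$. Both its coordinates are at most $u\lambda_hU(s)\le uw_h$. Moreover, by (11),
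$$u\lambda_hU(s)\le\rho_h+(u-1+\delta)\lambda_hU(s)\le\rho_h+(u-1+\chi)w_h.$$
This point is therefore $(u,\chi)$-close.

**Case 3: $a^*$ has probability $z=1-\varphi\delta$, where $0\le\varphi<1$.** Write $(w_*,\rho_*)=(w_{ha^*},\rho_{ha^*})$. Rule 3 gives two points close to this pair:

- $y^0\in\mathrm{Act}(m_k,[F\cup P_k])$, with coefficients $(\alpha_kx/z,\ \chi_k(x/z))$;
- $y^1\in\mathrm{Act}(m_{k+1},P_{k+1})$, with coefficients $(\alpha_{k+1}qx/z,\ \chi_{k+1}(qx/z))$.

The point $y^1+\delta m_kU(s)\mathbf 1$ lies in $Z'$. Apply Proposition 3(d) to it, and average the result with $y^0$, giving $y^0$ weight $1-\varphi$. We obtain a point $y=\bar y+d\mathbf 1$ of the inner polygon in (6), where
$$\bar y=(1-\varphi)y^0+\varphi(y^1+\kappa y^1_w\mathbf 1),\qquad d=(1+\kappa)(1-z)m_kU(s).$$
We have
$$(1-\varphi)+\varphi q=z,\qquad (1-\varphi)+\varphi q^2/B=1-2\varphi\delta\le z^2.$$
By Rules 1 and 2, $\bar y$ is therefore $(u,\chi)$-close to $(w_*,\rho_*)$. By (4),
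$$d\le u(1-z)\lambda_hU(s)\le u\min\{w_h-w_*,\ \delta w_h\}.$$
Since $\rho_h\ge\rho_*+w_h-w_*$, the point $y$ is $(u,\chi)$-close to $(w_h,\rho_h)$. It remains so after $\mathrm{Cap}$, because (4), (11) and $x\le u\le2x$ give
$$y_w-\ell(s)\le uw_*+u\delta w_h-\ell(s)\le\rho_h+(u-1)w_*+2\delta xw_h\le\rho_h+(u-1+\chi)w_h.$$

This completes the induction. At the initial history and level 0, we have $x=1$, $\alpha_0\le1+\gamma$ and $\chi_0(1)\le2\gamma$. At a nontrivial state, $\nu\le\gamma W(\pi)$. Hence $y_0(h)\le(W(\pi),reg(\pi))+4\gamma W(\pi)\mathbf 1$. ∎

## E. Proof of Theorem 2

Introduce a variable for each inner maximum in (7). Lemma 2 then computes $J$, using separation over $\Xi(s,a^*)$ for polytopes. Since $2U$ satisfies (7), we have $J\le2U$. Let $\Sigma=\{s:J(s)=2U(s)\}$.

Take any $\pi$ of finite regret and apply Proposition 2 with $\mu=1/2$. Below, infima range over the prefixes of $\bar\pi$ that end in $s$.

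The function $\min\{2U(s),\inf_h(w_h+E_h)\}$ satisfies (7). Indeed, $w_h+E_h\ge2U(s)$ at $\tau$, and (2) and (5) give the required inequality before $\tau$. Thus $J(s)\le w_h+E_h$ for every prefix.

Define $r(s)=\min\{J(s),\inf_h(\rho_h+2E_h)\}$. We claim that
$$r(s)\ge U(s)\ \text{ on }\Sigma,\qquad r(s)\ge\max\Big\{J(s)-\ell(s),\max_{(c,p)\in\Xi(s,a^*)}p\cdot r\Big\}\ \text{ off }\Sigma.$$
It suffices to check each term in the definition of $r(s)$.

- The term $J(s)$ satisfies the bounds by (7) and $r\le J$.
- A prefix at $\tau$ has $\rho_h+2E_h\ge2U(s)\ge J(s)$.
- A prefix before $\tau$ has $\rho_h+2E_h\ge p\cdot r$ for every row, by (2) and (5). By (4), it also has $\rho_h+E_h\ge w_h+E_h-\ell(s)\ge J(s)-\ell(s)$. On $\Sigma$ this is at least $U(s)$.

Hence the lists $\{(1,J(s),r(s)),(0,0,0)\}$ are closed, using the fallback on $\Sigma$ and $a^*$ elsewhere. These backups define the stated policy. Its regret is at most
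$$r(s_0)\le reg(\bar\pi)+2E_{s_0}\le2\,reg(\pi)+8\,reg(\pi).\qquad∎$$

## F. Proof of Theorem 3

We may assume $\eta\le U_{\max}$, since otherwise $\pi_{rob}$ suffices. In this proof only, set
$$T=\lceil2H\rceil\Big\lceil\log_2\frac{4U_{\max}}\eta\Big\rceil,\quad \beta=1+\frac\varepsilon{12T},\quad \theta=\frac\eta{2(8|A|)^T},\quad \Lambda=(4|A|)^T\max\{c_{\max},U_{\max}\},$$
and define $D$ as before. Let $u_n(s)$ be the greatest probability of not reaching a goal from $s$ within $n$ steps. Applying Markov's inequality to blocks of $\lceil2H\rceil$ steps gives $u_T\le\eta/(4U_{\max})$.

**Masses.** Let $b$ be the least integer with $2^b\ge6T|A|^2/\varepsilon$. We round the first $T$ steps of an arbitrary policy of finite regret. Write the current positive mass as $i2^{-j}$, with $i$ an integer in $[2^b,2^{b+1})$. Give $\lfloor i\pi(a\mid h)\rfloor$ of the $i$ units to each action except a most likely one, which receives the rest.

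No probability grows by more than a factor $1+|A|^22^{-b}$. By (1), regret grows by at most a factor $1+\varepsilon/3$. All masses up to time $T$ now lie in the polynomial-size set
$$\mathcal M=\{i2^{-j}\le1:\ 0\le i<2^{b+1},\ 0\le j\le b(T+1)\}.$$
Let $\pi$ denote the rounded policy.

**Tables.** Table 0 lists the pure fallback for each state and each mass in $\mathcal M$. Goals keep this list in every table.

To build table $n$ at a non-goal state, consider the backups of mass $\lambda\in\mathcal M$ from the convex hull of table $n-1$. Use the coordinates $(w-\lambda U(s),r)$, which are nonnegative by Proposition 1(b). For each $t\in D$, list a minimal point $y_t$ minimising $\langle t,\cdot\rangle$, rounded up to multiples of $\theta$. All coordinates are at most $\Lambda$. The tables are computed in polynomial time, and their union is closed.

Let $y$ be any such backup, and let $t'$ share a sector with $t\in D$. Two applications of (8) give
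$$\langle t',y_t\rangle\le\beta\langle t,y\rangle+\theta\le\beta^2\langle t',y\rangle+3\theta.$$
So $\beta^2y+4\theta\mathbf 1$ weakens a convex combination of listed points.

**Errors.** Put $G_h=\lambda_hreg(\pi_h)$. Since $0\le V^*\le U(s)$, both $w_h-\lambda_hU(s)$ and $\rho_h$ are at most $G_h$. The comparator may copy the agent's first action and then respond optimally, so
$$\sum_a\max_{(c,p)\in\Xi(s,a)}\sum_{s'}p(s')G_{has'}\le G_h.$$
Define $e_n(h)=(\beta^{2n}-1)G_h+(8|A|)^n\theta$. We claim that, for every history of length $T-n$, the promise
$$\big(\lambda_h,\ w_h+e_n(h),\ \rho_h+e_n(h)+\beta^{2n}U_{\max}u_n(s)\big)$$
weakens a convex combination from table $n$.

For $n=0$, use the fallback. For larger $n$, back up the promises of the successors. The resulting error in each coordinate is at most $(\beta^{2n-2}-1)G_h+|A|(8|A|)^{n-1}\theta$. The last coordinate has a further error of at most $\beta^{2n-2}U_{\max}u_n(s)$. Applying $y\mapsto\beta^2y+4\theta\mathbf 1$ in the shifted coordinates proves the claim.

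Since $\beta^{2T}\le1+\varepsilon/3$, table $T$ at $s_0$ contains a promise of mass 1 with $r\le(1+\varepsilon/3)reg(\pi)+\eta$. Finally, $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

## G. Proof of Proposition 5

Counting the perfect matchings of a bipartite graph is #P-hard (Valiant 1979). Given a graph with $n$ vertices and $m$ edges, label its vertices $v$ with the first $n$ primes $p_v$.

Start at a state with two parallel actions. Then, for each edge $uv$ in turn, visit a state with $p_up_v$ parallel actions with probability $1/2$, and bypass it otherwise. These moves are free. At the final state, action $a$ has cost in $\{0,1\}$ and action $b$ has cost in $\{z,2\}$, where $0<z<1$. Let $Q\ge2$ be the product of the numbers of parallel actions encountered. We claim that
$$R=1-\mathbb E\min\{1/Q,z\}.$$

For the upper bound, choose uniformly among parallel actions and finish with $a$. Condition on the coin tosses. The agent reaches a deterministic comparator's final history with probability $1/Q$. If $a$ costs 0 there, the regret is at most $1-1/Q$. Otherwise it is at most $1-z$.

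For the lower bound, let the adversary draw a secret action uniformly at each state with parallel actions. It sets the final costs to $(1,2)$ on histories that depart from the secret. On the other histories it sets $(0,2)$ if $1/Q\le z$, and $(1,z)$ otherwise.

Given its history, the agent has matched the secret with probability $1/Q$. Its expected cost is at least $1-1/Q$ in the first case, and at least $1$ in the second. A comparator following the secret pays $0$ and $z$, respectively. Averaging over secrets proves the claim.

On the interval $(1/(j+1),1/j)$, the slope of $1-R$ in $z$ is $\Pr(Q\le j)$. Take $j=2\prod_vp_v$. The values of $R$ at $z=1/(j-1)$, $1/j$ and $1/(j+1)$ determine $\Pr(Q=j)$. By unique factorisation, this is $2^{-m}$ times the number of perfect matchings. Each of the three values is at most 1 and has a known denominator of polynomial bit length, so an $\varepsilon$ of polynomial bit length recovers it exactly. ∎
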